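\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\WW}{\mathbf W}
\newcommand{\VV}{\mathbf V}
\newcommand{\RR}{\mathbf R}
\newcommand{\FF}{\mathbf F}
\newcommand{\DD}{\mathbf D}
\newcommand{\YY}{\mathbf Y}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\AAA}{\mathbb A}
\newcommand{\EEE}{\mathbb E}
\newcommand{\III}{\mathbb I}
\newcommand{\JJJ}{\mathbb J}
\newcommand{\RRR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
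\DeclareMathOperator{\rank}{rank}

\title{A short convergence and rank analysis of the low-rank Richardson iteration for radiative transfer in plane-parallel geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bachmayr, Bardin and Schlottbom solve the radiative transfer equation in a slab by a preconditioned Richardson iteration with adaptive soft thresholding of singular values. Their main theorem bounds the errors and ranks of all iterates when the singular values of the solution decay algebraically or exponentially. We give a short, self-contained proof, valid for any symmetric positive definite matrix equation with known spectral bounds. One induction compares each iterate with the thresholded exact solution, and neither auxiliary fixed points nor perturbation theory for singular values are needed. The argument also gives quasi-optimal ranks without any decay assumption. One point of the printed statement has to be corrected. In the algebraic case, the tolerances that link error and rank lie between two geometric sequences, and we show by a counterexample that they cannot in general be chosen exactly geometric with constants independent of the discretization.
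\end{abstract}

\noindent\textbf{Key words.} radiative transfer, low-rank approximation, Richardson iteration, soft thresholding, quasi-optimal ranks

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F55, 65N22

\section{Introduction}
Radiation in a layered medium that absorbs and scatters isotropically can be described by the even-parity equation
\begin{equation}\label{eq:rte}
 -\partial_z\Bigl(\frac{\mu^2}{\sigma_t}\partial_z u\Bigr)+\sigma_t u=\sigma_s\int_0^1u(\cdot,\mu')\,d\mu'+q
 \quad\text{in }\Omega=(0,Z)\times(0,1),
\end{equation}
with Robin conditions at $z=0$ and $z=Z$. Here $z$ is the depth, $\mu$ is the direction cosine, and $\sigma_t(z)$ and $\sigma_s(z)$ are the attenuation and scattering coefficients. With $J$ spatial and $N$ angular basis functions, the unknown of a Galerkin method is a $J\times N$ matrix. If it is approximated with rank $r$, then $r(J+N)$ numbers suffice to store it. An iterative solver benefits from this only if all of its iterates have small rank.

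Bachmayr, Bardin and Schlottbom \cite{BBS} precondition the Galerkin system by exponential sums and apply the iteration
\begin{equation}\label{eq:iteration}
 \WW_{k+1}=\cS_{\delta_k}\bigl(\WW_k-\omega(\AAA\WW_k-\FF)\bigr)
\end{equation}
to the resulting equation $\AAA\WW^*=\FF$. The map $\cS_\delta$ soft-thresholds singular values, and an a posteriori test decides when $\delta_k$ is reduced. Their main result \cite[Theorem~4.5]{BBS} asserts convergence, together with error and rank bounds for two types of singular value decay. For the proof they refer to Bachmayr and Schneider \cite[Theorem~5.1]{BS17}, who introduced the algorithm for hierarchical tensors.

The analysis in \cite{BS17} attaches to every threshold $\delta$ the fixed point $\WW^\delta$ of \eqref{eq:iteration} with $\delta_k\equiv\delta$. It estimates the distance of $\WW^\delta$ from $\WW^*$ from both sides \cite[Lemma~4.1]{BS17} and follows the iterates from one such fixed point to the next. Ranks are bounded by Mirsky's perturbation theorem and a counting argument \cite[Lemma~4.3]{BS17}. This approach has since been adapted to time integration, for matrices in \cite{BDS25} and for tensors in \cite{BJSV26}. The former paper analyzes a threshold that decreases in every step, while the latter uses the a posteriori test and again works with the fixed points $\WW^\delta$.

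In this paper we show that for matrices, which is the case considered in \cite{BBS}, these tools can be dispensed with. With $d(\delta)=\norm{\WW^*-\cS_\delta(\WW^*)}$ and an explicit constant $K$, the inequality
\[
 \norm{\WW_k-\WW^*}\le K\,d(\delta_k)
\]
is preserved by each step, whatever the outcome of the test. The rank bound follows in one line, because every singular value that survives thresholding has been lowered by exactly $\delta_k$. Decay assumptions enter only at the end, through one integral for $d(\delta)$.

We obtain the termination statement and the exponential case of \cite[Theorem~4.5]{BBS} as printed. In the algebraic case we obtain both printed inequalities, but for tolerances $\e_k$ that lie between two geometric sequences, in place of $\e_k=\tilde\rho^k$. A change is necessary here: with constants independent of the discretization, the printed version fails for some admissible parameters, also for the radiative transfer matrices themselves. In addition, we bound the ranks by best approximation ranks without assuming any decay. Bounds of this kind for hard truncation can be found in \cite{BD15,DSZ26}.

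The ingredients are known, and our contribution is the direct way of combining them. The function $d$, the use of the test as an error estimate, and the plan of bounding the number of steps per threshold come from \cite{BS17}. The non-expansiveness of both $\cS_\delta$ and its complement is a case of Moreau's theorem on proximal maps \cite{M65}; see \cite{CCS10} for $\cS_\delta$ as a proximal map. Counting active components through the size of the shrinkage is familiar from the lasso \cite{BRT09}, and ranks along a decreasing sequence of thresholds are also studied for homotopy methods \cite{EF}.

The paper is organized as follows. Section~\ref{sec:system} verifies the spectral bounds for $\AAA$. Section~\ref{sec:iteration} contains the theorem and its proof. The counterexample, which that proof does not use, is given in Section~\ref{sec:geometric}, and Section~\ref{sec:conclusion} comments on the scope of the argument.

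\section{Weak formulation and transformed linear system}\label{sec:system}
We use the discretization of \cite{BBS}. Let $\sigma_s,\sigma_t\in L^\infty(0,Z)$ satisfy $\sigma_s\ge0$ and $\sigma_t-\sigma_s\ge c_0>0$. The weak form of \eqref{eq:rte} is posed in the space $W^2$ of functions for which
\[
 \norm{v}_{W^2}^2=\int_\Omega(\mu\partial_zv)^2+(1+\mu^2)v^2
\]
is finite. With $\bar v(z)=\int_0^1v(z,\mu)\,d\mu$, its symmetric bilinear form is determined by
\[
 a_E(v,v)=\int_\Omega\Bigl(\frac{(\mu\partial_zv)^2}{\sigma_t}+\sigma_tv^2-\sigma_s\bar v^2\Bigr)
 +\int_0^1\mu\bigl(v(0,\mu)^2+v(Z,\mu)^2\bigr)\,d\mu .
\]
Fix a tensor product basis of a subspace of $W^2$ of dimension $JN$. Let $\EEE$ and $\JJJ$ represent $a_E$ and the inner product of $W^2$ in this basis, as operators on $\RRR^{J\times N}$, and let $\mathbf B$ be the load matrix. The preconditioner is defined by an exponential sum $\Psi$ that is chosen such that $|\sqrt t\,\Psi(t)-1|\le\epsilon<1$ on the spectrum of $\JJJ$. The transformed system is
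\begin{equation}\label{eq:system}
 \AAA\WW^*=\FF,\qquad \AAA=\Psi(\JJJ)\,\EEE\,\Psi(\JJJ),\qquad \FF=\Psi(\JJJ)\mathbf B .
\end{equation}
From now on, $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ are the Frobenius inner product and norm.

\begin{lemma}\label{lem:spectral}
Let $\gamma_1=\min\{\norm{\sigma_t}_\infty^{-1},c_0/2\}$ and $\gamma_2\ge\max\{\norm{\sigma_t}_\infty,\norm{\sigma_t^{-1}}_\infty\}+1+1/Z$. Then $\AAA$ is symmetric, and with $\gamma=(1-\epsilon)^2\gamma_1$ and $\Gamma=(1+\epsilon)^2\gamma_2$,
\begin{equation}\label{eq:spectral}
 \gamma\norm{\VV}^2\le\langle\AAA\VV,\VV\rangle\le\Gamma\norm{\VV}^2\quad\text{for all }\VV .
\end{equation}
\end{lemma}
\begin{proof}
For $v\in W^2$ and almost every $\mu$,
\[
 \mu\bigl(v(0,\mu)^2+v(Z,\mu)^2\bigr)=\int_0^Z\mu\,\partial_z\Bigl(\bigl(\tfrac{2z}{Z}-1\bigr)v^2\Bigr)dz
 \le\int_0^Z\Bigl(\tfrac{2\mu}{Z}v^2+v^2+(\mu\partial_zv)^2\Bigr)dz .
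\]
Together with $2\mu\le1+\mu^2\le2$ and $\bar v^2\le\int_0^1v^2\,d\mu$, this gives $\gamma_1\JJJ\le\EEE\le\gamma_2\JJJ$. Multiply by $\Psi(\JJJ)$ on both sides, and note that the spectrum of $\JJJ\Psi(\JJJ)^2$ lies in $[(1-\epsilon)^2,(1+\epsilon)^2]$.
\end{proof}

\begin{remark}
In \cite{BBS}, $\gamma$ and $\Gamma$ are called $\gamma_1^\epsilon$ and $\gamma_2^\epsilon$. The constant $\gamma_2$ printed there has the squared trace constant $4/(1-e^{-2Z})\ge1+1/Z$ inside the maximum, whereas the accompanying proof adds it to the maximum, as we do. What follows holds for every valid pair of bounds in \eqref{eq:spectral}.
\end{remark}

\section{Rank controlled iteration}\label{sec:iteration}
We need nothing about \eqref{eq:system} beyond the following.

\begin{assumption}\label{ass}
The operator $\AAA$ acts on $\RRR^{J\times N}$, or on the Hilbert--Schmidt operators between two real separable Hilbert spaces. It is symmetric and satisfies \eqref{eq:spectral} with $0<\gamma<\Gamma$. Moreover, $\FF\ne0$, $\omega\in(0,2/\Gamma)$ and $\rho=\max\{|1-\omega\gamma|,|1-\omega\Gamma|\}$.
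\end{assumption}

Thus $0<\rho<1$ and $\III-\omega\AAA$ has operator norm at most $\rho$. The usual choice $\omega=2/(\gamma+\Gamma)$ gives $\rho=(\Gamma-\gamma)/(\Gamma+\gamma)$. We exclude $\FF=0$ only because the algorithm then stops at once with the exact solution.

\subsection{Soft thresholding and its complement}
For $\delta>0$ and a singular value decomposition $\VV=\sum_j\sigma_j\uu_j\otimes\vv_j$, we split $\VV=\cS_\delta(\VV)+\cC_\delta(\VV)$ with
\[
 \cS_\delta(\VV)=\sum_{\sigma_j>\delta}(\sigma_j-\delta)\,\uu_j\otimes\vv_j,\qquad
 \cC_\delta(\VV)=\sum_j\min\{\sigma_j,\delta\}\,\uu_j\otimes\vv_j .
\]
These formulas show that
\begin{equation}\label{eq:count}
 \delta^2\rank\cS_\delta(\VV)\le\norm{\cC_\delta(\VV)}^2 .
\end{equation}

\begin{lemma}\label{lem:nonexp}
Both $\cS_\delta$ and $\cC_\delta$ are non-expansive.
\end{lemma}
\begin{proof}
For any $\WW$, the spectral norm of $\cC_\delta(\WW)$ is at most $\delta$. Hence
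\[
 \langle\cS_\delta(\VV),\cC_\delta(\VV)-\cC_\delta(\WW)\rangle
 =\sum_{\sigma_j>\delta}(\sigma_j-\delta)\bigl(\delta-\langle\uu_j\otimes\vv_j,\cC_\delta(\WW)\rangle\bigr)\ge0 .
\]
Exchanging $\VV$ and $\WW$ and adding, we see that $\cS_\delta(\VV)-\cS_\delta(\WW)$ and $\cC_\delta(\VV)-\cC_\delta(\WW)$ have a non-negative inner product. So neither has larger norm than their sum $\VV-\WW$.
\end{proof}

Let $\sigma_1^*\ge\sigma_2^*\ge\dots$ be the singular values of $\WW^*=\AAA^{-1}\FF$, and put
\[
 d(\delta)=\norm{\cC_\delta(\WW^*)}=\Bigl(\sum_j\min\{\sigma_j^*,\delta\}^2\Bigr)^{1/2}.
\]
Term by term, $d(\delta)$ is non-decreasing and $d(\delta)/\delta$ is non-increasing. By dominated convergence, $d(\delta)\to0$ as $\delta\to0$.

\subsection{The algorithm and its invariant}
Algorithm~\ref{alg} is the method of \cite{BBS,BS17}. The tolerance $\e$ only determines where it stops, so we regard $\WW_k$, $\RR_k$ and $\delta_k$ as defined for all $k\ge0$. We call step $k$ \emph{reducing} if $\delta_{k+1}=\theta\delta_k$.

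\begin{algorithm}[ht]
\caption{$\WW^\e=\mathrm{STSolve}(\AAA,\FF;\e)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\delta_0\ge\omega\norm{\FF}$ and $\nu,\theta\in(0,1)$
\STATE $\WW_0=0$, $\RR_0=-\FF$, $k=0$
\WHILE{$\norm{\RR_k}>\gamma\e$}
\STATE $\WW_{k+1}=\cS_{\delta_k}(\WW_k-\omega\RR_k)$ and $\RR_{k+1}=\AAA\WW_{k+1}-\FF$
\STATE $\delta_{k+1}=\theta\delta_k$ if $\norm{\WW_{k+1}-\WW_k}\le\frac{(1-\rho)\nu}{\Gamma\rho}\norm{\RR_{k+1}}$, and $\delta_{k+1}=\delta_k$ otherwise
\STATE $k\leftarrow k+1$
\ENDWHILE
\STATE $\WW^\e=\WW_k$
\end{algorithmic}
\end{algorithm}

We abbreviate
\[
 e_k=\norm{\WW_k-\WW^*},\qquad \Delta_k=\norm{\WW_{k+1}-\WW_k},\qquad d_k=d(\delta_k),
\]
and note that $\gamma e_k\le\norm{\RR_k}\le\Gamma e_k$ and $\theta d_k\le d_{k+1}\le d_k$. Our constants are
\[
 \kappa=\frac\Gamma\gamma,\qquad K=\frac1{\theta(1-\rho)(1-\nu)},\qquad
 L=1+\frac{\kappa(1+\rho)}{\nu(1-\rho)},\qquad M=\Bigl\lceil\frac{\ln(2KL)}{|\ln\rho|}\Bigr\rceil .
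\]

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold. Then for all $k\ge0$,
\[
 e_k\le Kd_k,\qquad \rank\WW_k\le K^2d_k^2/\delta_k^2,\qquad
 \theta^k\delta_0\le\delta_k\le\theta^{\lfloor k/M\rfloor}\delta_0 .
\]
\end{proposition}
\begin{proof}
Let $\VV_k=\WW_k-\omega\RR_k$, so that $\norm{\VV_k-\WW^*}\le\rho e_k$. The triangle inequality and Lemma~\ref{lem:nonexp} give
\begin{equation}\label{eq:basic}
 |e_{k+1}-d_k|\le\norm{\cS_{\delta_k}(\VV_k)-\cS_{\delta_k}(\WW^*)}\le\rho e_k\le\rho e_{k+1}+\rho\Delta_k .
\end{equation}

\emph{Errors.} We have $\delta_0\ge\norm{\VV_0}\ge(1-\rho)e_0\ge(1-\rho)\sigma_j^*$ for all $j$. Hence $d_0\ge(1-\rho)e_0\ge e_0/K$. Suppose now that $e_k\le Kd_k$. If step $k$ is not reducing, then \eqref{eq:basic} gives $e_{k+1}\le(1+\rho K)d_k\le Kd_k=Kd_{k+1}$. If it is reducing, then $\rho\Delta_k\le(1-\rho)\nu e_{k+1}$ by the test in line~4, and \eqref{eq:basic} gives
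\begin{equation}\label{eq:reducing}
 e_{k+1}\le\frac{d_k}{(1-\rho)(1-\nu)}=K\theta d_k\le Kd_{k+1}.
\end{equation}

\emph{Ranks.} By \eqref{eq:count} and Lemma~\ref{lem:nonexp},
\begin{equation}\label{eq:rank}
 \delta_k\sqrt{\rank\WW_{k+1}}\le\norm{\cC_{\delta_k}(\VV_k)}\le d_k+\rho e_k\le Kd_k .
\end{equation}
This proves the second claim, since $d_k/\delta_k\le d_{k+1}/\delta_{k+1}$ and $\WW_0=0$.

\emph{Thresholds.} If step $i$ is not reducing, then $\rho\Delta_i>(1-\rho)\nu e_{i+1}/\kappa$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:nonreducing}
 d_i\le(1+\rho)e_{i+1}+\rho\Delta_i<L\rho\Delta_i .
\end{equation}
Moreover $\Delta_{i+1}\le\rho\Delta_i$, because steps $i$ and $i+1$ apply the same contraction. If none of the steps $k,\dots,k+M-1$ were reducing, we would obtain
\[
 d_k=d_{k+M-1}<L\rho^M\Delta_k\le L\rho^M(e_k+e_{k+1})\le2KL\rho^Md_k\le d_k .
\]
So among any $M$ consecutive steps at least one is reducing.
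\end{proof}

\subsection{Convergence and quasi-optimal ranks}
Let $r^*(\eta)$ be the smallest $r\ge0$ with $\sum_{j>r}(\sigma_j^*)^2\le\eta^2$. This is the smallest rank with which $\WW^*$ can be approximated to accuracy $\eta$. We also write $\norm{\boldsymbol\sigma^*}_{\ell^{p,\infty}}=\sup_jj^{1/p}\sigma_j^*$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For every $\e>0$, Algorithm~\ref{alg} stops after finitely many steps, and $\norm{\WW^\e-\WW^*}\le\e$. Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] Let $0<p<2$ and $a=\norm{\boldsymbol\sigma^*}_{\ell^{p,\infty}}<\infty$. Put $s=1/p-1/2$, $C=K\sqrt{2/(2-p)}$ and $\e_k=a^{p/2}\delta_k^{1-p/2}$. Then for all $k$,
\[
 \norm{\WW_k-\WW^*}\le C\e_k,\qquad \rank\WW_k\le C^2a^{1/s}\e_k^{-1/s},
\]
and $\e_0\tilde\rho^{Mk}\le\e_k\le\e_0\tilde\rho^{k-M}$ with $\tilde\rho=\theta^{(1-p/2)/M}\in(0,1)$.
\item[(ii)] Let $\sigma_j^*\le c_1\exp(-c_2j^\beta)$ for all $j$, where $c_1,c_2,\beta>0$. Put $\tilde\rho=\theta^{1/(2M)}$ and $\e_k=\tilde\rho^k$. Then for all $k$,
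\[
 \norm{\WW_k-\WW^*}\le C\e_k,\qquad \rank\WW_k\le C(1+|\ln\e_k|)^{1/\beta},
\]
where $C$ depends only on $\gamma,\Gamma,\omega,\theta,\nu,\delta_0,c_1,c_2$ and $\beta$.
\item[(iii)] Without any decay assumption, every iterate computed for the tolerance $\e$, including $\WW^\e$, has rank at most $2K^2\,r^*\bigl(\e/(\sqrt2\,\kappa K)\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:main}, $\delta_k\to0$ and $\norm{\RR_k}\le\Gamma Kd_k\to0$. So the algorithm stops, and at that point $e_k\le\norm{\RR_k}/\gamma\le\e$. For (i) and (ii), let $n(t)=\#\{j:\sigma_j^*>t\}$ and write
\begin{equation}\label{eq:layer}
 \frac{d(\delta)^2}{\delta^2}=\sum_j\min\{\sigma_j^*/\delta,1\}^2=\int_0^12t\,n(t\delta)\,dt .
\end{equation}

(i) Here $n(t)\le(a/t)^p$, so that
\begin{equation}\label{eq:algebraic}
 d(\delta)^2\le\frac2{2-p}\,a^p\delta^{2-p}.
\end{equation}
Insert this into Proposition~\ref{prop:main} and use $(a/\delta_k)^p=(a/\e_k)^{1/s}$. The bounds for $\e_k$ follow from those for $\delta_k$.

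(ii) We write $\lesssim$ for inequalities up to a factor depending on the listed parameters. Here $n(t)\lesssim(1+|\ln t|)^{1/\beta}$. As $1+|\ln(t\delta)|\le(1+|\ln t|)(1+|\ln\delta|)$, formula \eqref{eq:layer} gives
\[
 d_k^2/\delta_k^2\lesssim(1+|\ln\delta_k|)^{1/\beta}\lesssim(1+k)^{1/\beta}\lesssim(1+|\ln\e_k|)^{1/\beta}.
\]
By Proposition~\ref{prop:main} this bounds the rank. Since $\delta_k\lesssim\tilde\rho^{2k}$, it also gives $e_k\lesssim\tilde\rho^{2k}(1+k)^{1/(2\beta)}\lesssim\tilde\rho^k$.

(iii) The iterate $\WW_{k+1}$ is computed only if $\gamma\e<\norm{\RR_k}\le\Gamma Kd_k$. For $r=r^*(\e/(\sqrt2\,\kappa K))$ we then have
\[
 d_k^2\le r\delta_k^2+\sum_{j>r}(\sigma_j^*)^2\le r\delta_k^2+\tfrac12d_k^2 .
\]
Thus $d_k^2/\delta_k^2\le2r$, and \eqref{eq:rank} concludes the proof.
\end{proof}

By Lemma~\ref{lem:spectral}, the theorem applies to \eqref{eq:system}, with $\kappa$, $K$ and $M$ independent of $J$ and $N$.

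\section{Exactly geometric tolerances in the algebraic case}\label{sec:geometric}
In \cite{BBS}, part (i) is printed with $\e_k=\tilde\rho^k$. For $p=1$ and $a=1$ it would read
\begin{equation}\label{eq:printed}
 e_k\le C\tilde\rho^k,\qquad\rank\WW_k\le C^2\tilde\rho^{-2k},
\end{equation}
with $C$ independent of $J$ and $N$. We show that this can fail even if $\tilde\rho$ may depend on the whole problem. The reason is that the threshold can fall at different speeds in different phases of one run.

\begin{proposition}\label{prop:counter}
Fix $\gamma,\Gamma,\omega$ and $\nu$. Let $\delta_0=1$, and let $1/\theta$ be an integer larger than $8/(\rho(1-\rho)(1-\nu))^2$. For each $\ell\in\mathbb N$ put $n=\theta^{-\ell}$, and take any operator $\AAA$ as in Assumption~\ref{ass} on $\RRR^{J\times N}$ with $J,N\ge n^3$. Let $\FF=\AAA\WW^*$, where the nonzero singular values of $\WW^*$ are
\[
 \sigma_j^*=1/\max\{j,n\},\qquad1\le j\le n^3 .
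\]
Then $\norm{\boldsymbol\sigma^*}_{\ell^{1,\infty}}=1$ and $\delta_0\ge\omega\norm\FF$. For every $C>0$, if $\ell$ is large enough and then $\e$ is small enough, there is no $\tilde\rho\in(0,1)$ for which all computed iterates satisfy \eqref{eq:printed}.
\end{proposition}

This covers the matrices \eqref{eq:system}. Indeed, $\Psi(\JJJ)$ is invertible and the basis is linearly independent in $L^2(\Omega)$, so every $\FF$ arises from some source $q\in L^2(\Omega)$.

\begin{proof}
The value of the $\ell^{1,\infty}$-norm is clear. Since $\norm{\WW^*}^2\le2/n$ and $n\ge8$, we have $\omega\norm\FF\le2\norm{\WW^*}\le1$. By \eqref{eq:algebraic}, and by counting the singular values that are at least $\delta$,
\begin{equation}\label{eq:twosided}
 d(\delta)^2\le2\delta\quad\text{for all }\delta>0,\qquad
 d(\delta)^2\ge\delta\quad\text{for }\delta=\theta^\ell,\theta^{\ell+1},\dots,\theta^{2\ell}.
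\end{equation}
Let $k_i$ be the first index with $\delta_{k_i}=\theta^i$. Fix $m\in\mathbb N$ with $4K^2\theta^m\le1$, and let $\ell\ge m$. For $k\le k_{2\ell}$, Proposition~\ref{prop:main} gives $\rank\WW_k\le2K^2n^2<n^3$, so $\RR_k\ne0$. These iterates are therefore computed when $\e$ is small. Suppose that they satisfy \eqref{eq:printed} with $\tilde\rho=\tilde\rho_\ell$ for infinitely many $\ell$.

\emph{A fast phase.} We use the standard descent estimate for proximal gradient steps, cf.\ \cite{BT09}. Let $\norm{\cdot}_*$ be the sum of the singular values, and put
\[
 G_k=\tfrac\omega2\langle\AAA(\WW_k-\WW^*),\WW_k-\WW^*\rangle+\delta_k\norm{\WW_k}_* .
\]
With $\DD=\WW_{k+1}-\WW_k$, the matrix $\YY=\cC_{\delta_k}(\VV_k)=-\DD-\omega\RR_k$ satisfies $\langle\YY,\WW_{k+1}\rangle=\delta_k\norm{\WW_{k+1}}_*$ and $\langle\YY,\WW_k\rangle\le\delta_k\norm{\WW_k}_*$. Hence
\[
 G_{k+1}-G_k\le\omega\langle\RR_k,\DD\rangle+\tfrac\omega2\langle\AAA\DD,\DD\rangle+\langle\YY,\DD\rangle
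 \le-\tfrac{1-\rho}2\Delta_k^2 .
\]
As $G_k\ge0$ and $G_0\le2/n$, we get $\sum_k\Delta_k^2\le4/((1-\rho)n)$. By \eqref{eq:nonreducing} and \eqref{eq:twosided}, each non-reducing step $k<k_{\ell+m}$ contributes at least $\theta^m/(L^2n)$ to this sum. Thus $k_{\ell+m}\le\ell+c$ with $c$ independent of $\ell$.

At $k=k_{\ell+m}$ we have $e_k^2\le2K^2\theta^m/n\le1/(2n)$. Since $\WW^*$ has $n$ singular values equal to $1/n$, this forces $\rank\WW_k\ge n/2$. The rank bound in \eqref{eq:printed} now gives $\tilde\rho_\ell^{\,2(\ell+c)}\le2C^2\theta^\ell$, and so $\limsup\tilde\rho_\ell\le\theta^{1/2}$.

\emph{A slow phase.} In a reducing step $k$ we have $\rho e_k\le\rho e_{k+1}+\rho\Delta_k\le e_{k+1}$, and therefore $d_k\le2e_{k+1}$ by \eqref{eq:basic}. If $k_\ell\le k<k_{2\ell}$ and steps $k$ and $k+1$ were both reducing, then \eqref{eq:reducing} and \eqref{eq:twosided} would give
\[
 \sqrt{\delta_k}\le d_k\le2e_{k+1}\le\frac2\rho e_{k+2}
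 \le\frac{2\sqrt{2\theta\delta_k}}{\rho(1-\rho)(1-\nu)}<\sqrt{\delta_k}.
\]
So no two of the $\ell$ reducing steps in this range are adjacent, and $k_{2\ell}\ge k_\ell+2\ell-1\ge3\ell-1$. Step $k_{2\ell}-1$ is reducing, whence $e_{k_{2\ell}}\ge d(\theta^{2\ell})/2\ge\theta^\ell/2$. The error bound in \eqref{eq:printed} now gives $2C\tilde\rho_\ell^{\,3\ell-1}\ge\theta^\ell$, and so $\liminf\tilde\rho_\ell\ge\theta^{1/3}>\theta^{1/2}$. This is a contradiction.
\end{proof}

\begin{remark}
For $\theta$ close to $1$, the tolerances in Theorem~\ref{thm:main}(i) are exactly geometric. Indeed, comparing singular values shows that $\norm{\cS_{\theta\delta}(\VV)-\cS_\delta(\VV)}\le(1-\theta)\norm{\cC_\delta(\VV)}$. With \eqref{eq:rank} this yields $\Delta_{k+1}\le\rho\Delta_k+(1-\theta)Kd_k$. Since $\Delta_0=0$, induction gives $\Delta_k\le(1-\theta)Kd_k/(\theta-\rho)$ for $\theta>\rho$. If $(1-\theta)KL\rho\le\theta-\rho$, then \eqref{eq:nonreducing} can never hold. Every step is then reducing, and $\e_k=\e_0\theta^{(1-p/2)k}$.
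\end{remark}

\begin{remark}
For no value of $\theta$ can the dependence of the error bound on $a$, which enters through $\e_0$, be removed. Take $\delta_0=2$, and let $\WW^*$ have exactly $n$ nonzero singular values, all equal to $n^{-1/2}$. Then $\rank\WW_k\le K^2\theta^{-2k}$ by Proposition~\ref{prop:main}, so $e_k^2\ge1-K^2\theta^{-2k}/n$. Hence no bound $e_k\le C\tilde\rho^k$ holds with $C$ and $\tilde\rho<1$ independent of $n$.
\end{remark}

\section{Conclusions and possible extensions}\label{sec:conclusion}
The error and rank bounds for Algorithm~\ref{alg} follow from the invariant $e_k\le Kd(\delta_k)$ and the non-expansiveness of the two parts of the splitting $\VV=\cS_\delta(\VV)+\cC_\delta(\VV)$. The radiative transfer problem contributes only the spectral bounds \eqref{eq:spectral}. We have not treated the variant of the algorithm with inexact residuals, which is discussed separately in \cite{BBS}. Nor do we claim the results of \cite{BS17} for hierarchical tensors. There the thresholding is a composition of several proximal maps, and our proof that its complement is non-expansive does not apply.

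\end{document}
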